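# Analytic Multi-Constraint Safety Filters Are Well Posed Exactly up to Relative Degree Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback laws that enforce several barrier constraints through a quadratic program are usually analyzed under rank conditions that make them Lipschitz. We determine when such conditions can be dropped for fully actuated systems with real-analytic data and constraints of relative degree $r$. If $r\le4$, strict feasibility of the program is enough: trajectories are unique, are piecewise analytic, and change their active set finitely often in finite time. For every $r\ge5$, a strictly feasible filter with polynomial data has a continuum of trajectories from one initial state. The case $r=1$ contains the safe gradient flow, and we use it to prove that multi-constraint extremum seeking tracks this flow for all time. Convex 2D examples show that the safe gradient vector field need not be Lipschitz and that $C^\infty$ data do not give uniqueness.

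## I. Introduction

A common way to keep a system safe is to solve, at each instant, a quadratic program (QP) with one control barrier function (CBF) condition per constraint. One then needs to know whether the initial state determines the trajectory. Two lines of work give conflicting indications when there are several constraints.

The first concerns the safe gradient flow of Allibhoy and Cortés [1]. Williams, Cortés and Scheinker [19] turned it into a model-free method, Generalized Multi-Constraint Extremum Seeking (GMC-ES). Their only regularity condition on the QP is the Mangasarian–Fromovitz constraint qualification (MFCQ), which amounts to strict feasibility. This suits unknown constraints, because it survives estimation errors. Their analysis rests on the assertion that MFCQ makes the feedback locally Lipschitz [19, Proposition 4].

The second concerns general parametric QPs, for which MFCQ gives neither Lipschitz solutions [16] nor unique closed-loop trajectories [13]. The usual remedy is to require that the active gradients be independent or satisfy a constant rank condition.

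The Lipschitz assertion turns out to fail even for two ellipses in the plane. However, barrier conditions have a structure that general QP constraints lack: they are time derivatives of functions of the configuration. We find exactly how far this structure replaces Lipschitz continuity.

**Contributions:** We consider fully actuated systems of order $r$ with analytic data and any number of configuration constraints, under MFCQ alone.

1. For $r\le4$, the closed loop is unique in both time directions and has no Zeno switching (Theorem 2). This covers the safe gradient flow, its accelerated version, fully actuated mechanical systems, and jerk or snap control.
2. For every $r\ge5$, uniqueness can fail (Theorem 3).
3. GMC-ES tracks the safe gradient flow uniformly on $[t_0,\infty)$ (Theorem 4).
4. Analyticity cannot be weakened to $C^\infty$, even for $r=1$ and a strongly convex program (Section VI).

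**Literature (CBFs, complementarity, absolute stability):** CBF filters and their high-order versions are developed in [2], [21], and single-constraint safe extremum seeking in [20]. Their regularity is surveyed in [13]. Recent uniqueness results still obtain a Lipschitz feedback first, either from the constant rank theorem of [11], as in [4], or from special constraint geometry [14].

Our plan is to construct an analytic solution and compare all other solutions with it. This follows Ballard's treatment of impact mechanics with independent constraints [3], a setting where $C^\infty$ counterexamples are classical [18]. Solving complementarity problems over an ordered function field is an idea from [8]. The test operators of Section III-C are scale-invariant relatives of Zames–Falb multipliers [22]. Realizing the absence of a multiplier in high dimension is in the spirit of [10]. A different relative degree threshold is known for discontinuous relay feedback [15].

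## II. Preliminaries on Analytic Data and Quadratic Programs

We write $A\lesssim B$ if $A\le KB$ for a constant $K$ and all small $t>0$. The $r$-fold integral from $0$ is $I^r$.

Let $\mathbb F=\mathbb R((t))$ be the field of formal Laurent series. The lowest exponent in $f$ is $\operatorname{ord}f$, with $\operatorname{ord}0=\infty$, and $f=O(t^p)$ means $\operatorname{ord}f\ge p$. We order $\mathbb F$ by the sign of the lowest coefficient. For a convergent series this is its sign at small $t>0$. Every scalar $f$ analytic at $0$ satisfies
$$|f^{(j)}(t)|\lesssim t^{-j}|f(t)|.\tag{1}$$

The first fact is standard [5], [16].

**Proposition 1 (Stability of the QP).** *Suppose a strictly convex QP has independent equality constraints and a feasible point at which all inequalities are strict. Then all nearby QPs are solvable, their solutions depend continuously on the data, and their multipliers are uniformly bounded.*

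The next result takes the place of a rank condition.

**Proposition 2 (Sums without cancellation).** *Let $C(t)$ be an analytic $m\times n$ matrix. There are finitely many analytic vectors $\omega^a(t)$, with $\pi^a=C^\top\omega^a$, such that for every $t$ and $w\in\mathbb R^m$,*
$$(w,C(t)^\top w)=\sum_a\lambda_a\,(\omega^a(t),\pi^a(t)),\qquad\lambda_a\ge0,\tag{2}$$
*and in each coordinate no two terms have opposite signs.*

*Proof:* Every vector of a subspace is a sum without cancellation of vectors of minimal support in that subspace [17]. Apply this to the kernel of the rank $n$ matrix $[C^\top,-\mathrm{Id}]$. By Cramer's rule, a kernel vector of minimal support is a multiple of the vector of signed $n\times n$ minors of some $n+1$ columns. These vectors and their negatives form the required family. ∎

We also use a classical convergence theorem [9, Chapter V].

**Theorem 1 (Briot–Bouquet).** *If a formal power series $b$ solves the system $t\dot b=\Xi(t,b)$, with $\Xi$ analytic near $(0,b(0))$, then $b$ converges.*

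**Organization:** Section III proves well-posedness for $r\le4$, and Section IV disproves it for $r\ge5$. Section V treats extremum seeking, and Section VI gives the 2D examples. Auxiliary symbols are local to each section.

## III. Well-Posedness up to Relative Degree Four

### A. The Filter and Its Local Form

Let $\theta\in\mathbb R^n$ and $x=(\theta,\dots,\theta^{(r-1)})$. Given constraint functions $g_i(t,\theta)$ and $h_j(t,\theta)$, consider
$$\theta^{(r)}=\mathcal G(t,x),\tag{3}$$
where
$$\begin{aligned}\mathcal G(t,x)=\arg\min_\xi\ &\tfrac12(\xi-F(t,x))^\top H(t,x)(\xi-F(t,x))\\ \text{subject to }\ &g_i^{(r)}+\alpha_i(g_i,\dots,g_i^{(r-1)})\le0,\\&h_j^{(r)}+\tilde\alpha_j(h_j,\dots,h_j^{(r-1)})=0.\end{aligned}\tag{4}$$
Here $H$ is symmetric positive definite. The derivatives are total time derivatives with $\theta^{(r)}$ replaced by $\xi$, so the constraints are affine in $\xi$.

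The minimum-norm filter for a plant with invertible input matrix $B$ has this form, with $H=(BB^\top)^{-1}$. The safe gradient flow is the case $r=1$, $H=\mathrm{Id}$, $F=-\nabla f$ and $\alpha_i(y)=\tilde\alpha_j(y)=\alpha y$ with $\alpha>0$.

**Assumption 1 (MFCQ for the QP).** At each $(t,x)$ in an open set $\mathcal D$, the matrix $\partial h/\partial\theta$ has full row rank, and some feasible $\xi$ satisfies all inequalities in (4) strictly.

**Assumption 2 (Analytic data).** The functions $F,H,g_i,h_j,\alpha_i,\tilde\alpha_j$ are real analytic.

By Proposition 1, $\mathcal G$ is continuous. Solutions of (3) therefore exist and are $C^r$. To study them near an initial point $(0,x_0)$, we make three reductions.

- *Time reversal.* Replacing $t$ by $-t$ and $g_i$ by $(-1)^rg_i$ gives a system of the same form. It suffices to consider $t\ge0$.
- *Equalities.* Along any solution, $h(t,\theta(t))$ equals the analytic solution $h^0(t)$ of the equality conditions in (4). Parametrize $\{h=h^0(t)\}$ analytically as $\theta=\Psi(t,\theta')$. As $\theta'^{(r)}$ varies, $\theta^{(r)}$ ranges over exactly the $\xi$ satisfying the equalities. Hence $\theta'$ obeys a system (3)–(4) without equalities, and both assumptions persist.
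- *Inactive inequalities.* Those inactive at $(0,x_0)$ stay inactive nearby. Deleting them does not change $\mathcal G$ there.

A linear change of coordinates also gives $H(0,x_0)=\mathrm{Id}$. Since all remaining constraints are initially active, Assumption 1 provides $d$ with
$$\nabla g_i(0,\theta(0))^\top d<0\quad\text{for all }i.\tag{5}$$
Define the slacks $s_i=-g_i^{(r)}-\alpha_i(g_i,\dots,g_i^{(r-1)})$. A curve solves (3) exactly when, at each time, some multiplier $u$ satisfies
$$R(\theta,u):=H(\theta^{(r)}-F)+\frac{\partial g}{\partial\theta}^{\!\top}u=0,\qquad u,s\ge0,\qquad u^\top s=0.\tag{6}$$

### B. An Analytic Solution

**Proposition 3 (Analytic solution).** *Under Assumptions 1 and 2, for every $r\ge1$, there are $\theta^*,u^*$ analytic at $0$ that satisfy (6) for small $t\ge0$, with initial state $x_0$.*

*Proof:* Let $g_i^0(t)$ solve $y^{(r)}+\alpha_i(y,\dots,y^{(r-1)})=0$ with the initial data that $x_0$ induces on $g_i$. Put $\psi=g-g^0$. Along a power series with initial state $x_0$ we have $\psi_i=O(t^r)$. The lowest term of $-s_i$ is then that of $\psi_i^{(r)}$, so $-s_i$ and $\psi_i$ have the same sign in $\mathbb F$. We must therefore solve
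$$R(\theta,u)=0,\qquad u\ge0,\qquad\psi(t,\theta)\le0,\qquad u^\top\psi(t,\theta)=0.\tag{7}$$

*Step 1: approximate solutions.* For each $p\ge r+1$ we construct power series $\theta_p$, $u_p\ge0$ and $e_p=O(t^{2p-r-1})$ with
$$R(\theta_p,u_p)=O(t^{p-r}),\qquad\psi(t,\theta_p)\le e_p,\qquad u_p^\top(\psi(t,\theta_p)-e_p)=0.$$
For $p=r+1$, take the polynomial with initial state $x_0$ and $r$th derivative $\mathcal G(0,x_0)$. Take a multiplier at $(0,x_0)$ as $u_p$, and set $e_p=\psi(t,\theta_p)$.

Given stage $p$, evaluate $H$, $\psi$ and $C=\partial g/\partial\theta$ along $\theta_p$, and set $c_p=p!/(p-r)!$. Over $\mathbb F$, solve
$$c_pt^{-r}Hz+R(\theta_p,u')=0,\quad u'\ge0,\quad\psi+Cz\le0,\quad u'^\top(\psi+Cz)=0.\tag{8}$$
This is the KKT system of a strictly convex QP, which is feasible by (5). By Tarski's transfer principle it has a solution in the real closure of $\mathbb F$. Once the complementarity pattern is fixed the system is linear, so it also has a solution in $\mathbb F$.

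The two complementarity relations give $(u'-u_p)^\top(Cz+e_p)\ge0$. Hence
$$c_pt^{-r}z^\top Hz\le-R(\theta_p,u_p)^\top z+(u'-u_p)^\top e_p.$$
Let $j=\operatorname{ord}z$. Multiplying the equation in (8) by $d^\top$ gives $\operatorname{ord}u'\ge\min\{0,j-r\}$. If $j<p$, the left side above is positive of order $2j-r$, while both terms on the right have higher order. Thus $z=O(t^p)$, and $u'$ is a power series.

Set $\theta_{p+1}=\theta_p+z$, $u_{p+1}=u'$ and $e_{p+1}=\psi(t,\theta_p+z)-\psi-Cz=O(t^{2p})$. The new residual is
$$H(z^{(r)}-c_pt^{-r}z)+O(t^{p+1-r})=O(t^{p+1-r}),$$
which completes the induction.

*Step 2: a formal solution.* The $\theta_p$ converge coefficientwise to a series $\theta^*$ with $\psi(t,\theta^*)\le0$. For large $p$, the vector $u_p$ is supported on $\mathcal A=\{i:\psi_i(t,\theta^*)=0\}$.

Along $\theta^*$, the vector $H(F-\theta^{*(r)})$ is thus within $O(t^{p-r})$ of the cone generated by $\{\nabla g_i\}_{i\in\mathcal A}$, for every large $p$. No linear functional over $\mathbb F$ can separate it from this cone, so it belongs to the cone by Farkas' lemma. Carathéodory's theorem then gives a solution $u^*$ of (7) supported on a set $\mathcal B\subseteq\mathcal A$ whose gradients are independent over $\mathbb F$. By (5), $u^*$ is a power series.

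*Step 3: convergence.* Keep only the constraints in $\mathcal B$. Along $\theta^*$, some maximal minor of $\partial g/\partial\theta$ has finite order $\delta$. Let $N=\delta+r$, and let $\theta_0,u_0$ be the truncations of $\theta^*,u^*$ at degree $N+\delta$. The Smith form over the convergent series gives
$$\frac{\partial g}{\partial\theta}(t,\theta_0)=[\Lambda\ \ 0]\,T^{-1},$$
where $T=[T_1\ T_2]$, $T^{-1}$, $\Lambda$ and $t^\delta\Lambda^{-1}$ are analytic. Substitute
$$\theta=\theta_0+t^N(T_1a+T_2b),\qquad u=u_0+t^{N-r}\Lambda^{-\top}c.$$
The formal solution corresponds to series $a,b,c$ without constant terms.

The equation $t^{-N}\Lambda^{-1}\psi=0$ has the form $a=t\,\Xi_1(t,a,b)$, and so gives $a=t\,\Xi_2(t,b)$. All the $\Xi_i$ here are analytic. With $\vartheta=t\,d/dt$, the equation $t^{r-N}R=0$ becomes
$$T_2(0)\prod_{j=0}^{r-1}(\vartheta+N-j)\,b+T(0)^{-\top}\begin{bmatrix}c\\0\end{bmatrix}=t\,\Xi_3(t,b,\vartheta b,\dots,\vartheta^rb,c).$$
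The matrices multiplying $\vartheta^rb$ and $c$ on the left are injective, and their ranges are orthogonal complements. The implicit function theorem therefore expresses $\vartheta^rb$ and $c$ analytically in $(t,b,\dots,\vartheta^{r-1}b)$. By Theorem 1, $b$ converges. So do $a$ and $c$. ∎

### C. Test Operators

The restriction $r\le4$ enters only in this subsection.

**Definition 1.** For an integer $k\ge0$, a *test operator of level $k$* is an operator
$$Lz(t)=z^{(r)}(t)-\sum_{j<r}c_j\,t^{j-r}z^{(j)}(qt),\qquad 0<q\le1,$$
such that $L[t^{k+r}](1)>0$ and
$$b_\kappa(\tau):=-\frac{L[t^{-\kappa}(t-\tau)_+^{r-1}](1)}{(r-1)!}\ge0$$
for $\kappa=0,\dots,k$ and $\tau\in(0,1)\setminus\{q\}$.

The kernels $b_\kappa$ are bounded. For continuous $s$, differentiation under the integral and scaling give
$$t^\kappa L[t^{-\kappa}I^rs]=s-B_\kappa s,\qquad B_\kappa s(t)=\int_0^1b_\kappa(\tau)s(\tau t)\,d\tau.\tag{9}$$
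Taking $s=t^{k+\kappa}$ shows that
$$\int_0^1b_\kappa(\tau)\tau^{k+\kappa}\,d\tau<1.\tag{10}$$

**Proposition 4 (Existence of test operators).** *For $r\le4$ there is a test operator of every level.*

*Proof:* For $r\le3$, take $Lz=z^{(r)}-k^rt^{-r}z$. Then $L[t^{k+r}](1)=(k+1)\cdots(k+r)-k^r>0$. With $y=1-\tau$, the kernels for $r=1,2,3$ are
$$\kappa+k,\qquad\kappa(2-y)+(k^2-\kappa^2)y,\qquad3\kappa\Big(1-\frac{(\kappa+1)y}2\Big)^2+\frac{2k^3-\kappa^3+\kappa}4\,y^2,$$
and all are nonnegative.

Let $r=4$. For $k\le1$ take $L=d^4/dt^4$, which has $b_0=0$ and $b_1=4\tau^3$. For $k\ge2$ put
$$\sigma=0.93,\qquad\varepsilon=\sigma/k,\qquad q=1/(1+\varepsilon),\qquad\phi_{i,\kappa}=t^{3-\kappa}(1-q/t)^i.$$
Set $c_3=0$, and choose $c_0,c_1,c_2$ so that $L\phi_{i,k}(1)=0$ for $i=0,1,2$. This is possible because $\phi_{i,k}$ vanishes at $q$ to order exactly $i$.

The functions $t^3f(1/t)$ and $f(t)$ have the same fourth derivative at $1$. With falling factorials $(\kappa)_j$, this gives $\phi_{i,\kappa}^{(4)}(1)=q^iD_i(\kappa)$, where
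$$\begin{aligned}D_0&=(\kappa)_4,&D_2&=(\kappa)_4\varepsilon^2-8(\kappa)_3\varepsilon+12(\kappa)_2,\\D_1&=(\kappa)_4\varepsilon-4(\kappa)_3,&D_3&=(\kappa)_4\varepsilon^3-12(\kappa)_3\varepsilon^2+36(\kappa)_2\varepsilon-24\kappa.\end{aligned}$$

*Sign of the kernels.* With $y=\kappa\varepsilon\le\sigma$,
$$D_3=\kappa\big[(y^3-12y^2+36y-24)+\varepsilon(36y-36-6y^2)+\varepsilon^2(11y-24)-6\varepsilon^3\big]\le0.$$
Indeed, the first cubic increases on $[0,\sigma]$ to a value below $-0.09$, and the other terms are negative. The same calculation with $(\tau,1/\tau-1)$ in place of $(q,\varepsilon)$ gives $b_\kappa(\tau)\ge0$ for $\tau>q$.

We also have $L\phi_{3,\kappa}(1)=q^3D_3\le0$. From the identity
$$\phi_{i,\kappa-1}=q\,\phi_{i,\kappa}+\phi_{i+1,\kappa-1},$$
downward induction on $i$ and $\kappa$ yields $L\phi_{i,\kappa}(1)\le0$ for $0\le i\le3$ and $0\le\kappa\le k$. For $\tau<q$ we can write $t-\tau=t\,[(1-\tau/q)+(\tau/q)(1-q/t)]$. So $t^{-\kappa}(t-\tau)^3$ is a nonnegative combination of the $\phi_{i,\kappa}$, and again $b_\kappa(\tau)\ge0$.

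*Sign on $t^{k+4}$.* Let $\nu=2k+1$. Near $q$,
$$t^{k+4}=q^\nu\big(\phi_{0,k}+\nu\phi_{1,k}+\tfrac12\nu(\nu+1)\phi_{2,k}\big)+O((t-q)^3).$$
Therefore
$$L[t^{k+4}](1)=(k+4)_4-q^\nu\big[D_0+\nu qD_1+\tfrac12\nu(\nu+1)q^2D_2\big]_{\kappa=k}.$$
We have $\nu q\ge2(k-2)$ and $\frac12\nu(\nu+1)q^2\le2k^2$. So the bracket, divided by $(k)_2$, is at most
$$(k-2)^2-2(4-\sigma)(k-2)^2+2k^2\big(\sigma^2-8\sigma+12+16\sigma/k\big)\le5.71k^2+51k.$$
The inequality $\ln(1+\varepsilon)\ge2\varepsilon/(2+\varepsilon)$ gives $q^\nu\le e^{-2\sigma}<0.16$. Hence the subtracted term is at most $k^4+9k^3$, which is less than $(k+4)_4$. ∎

### D. Uniqueness

Let $\theta$ be any solution from $x_0$, with slack $s$ and any choice of multipliers $u(t)$. Let $s^*$ be the slack of $\theta^*$. Define
$$z=\theta-\theta^*,\quad w=u-u^*,\quad C=\frac{\partial g}{\partial\theta}(t,\theta^*),\quad P=C^\top w,\quad v=Cz.$$
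The vector $w$ is bounded. Writing $\bar f(t)=t^{-1}\int_0^tf$, set
$$Z=\|z^{(r)}\|,\qquad\zeta=Z+\bar Z,\qquad Q=u^\top s^*,\qquad D=u^{*\top}\bar s,\qquad N=\sum_i|w_i|\bar s_i.$$
The gap between the solutions is measured by $W$, and error terms by $\mathcal E$:
$$W=Z^2+Q+u^{*\top}s,\qquad\mathcal E=\zeta^2+N+Q.$$
Complementarity gives $w^\top(s^*-s)=Q+u^{*\top}s$ and $\sum_i|w_i|s_i^*=Q$.

For $l<r$ we have $\|z^{(l)}\|\le t^{r-l}\bar Z(t)$ on $[0,t]$. Subtracting the two copies of (6), and the two slacks, gives
$$P=-z^{(r)}+O(t\zeta),\qquad\|s-s^*\|\lesssim\zeta.\tag{11}$$

Next let $y=g(t,\theta)-g(t,\theta^*)$. It has zero initial data and satisfies $y_i^{(r)}=s_i^*-s_i+O(\sum_{l<r}|y_i^{(l)}|)$. By Grönwall's inequality, the last term is $O(t(\bar s_i+s_i^*))$ on $[0,t]$. Also, $y-v$ is of second order in $z$, so its $l$th derivative is $O(t^{2r-l}\zeta^2)$. Therefore
$$v=I^r(s^*-s)+e,\qquad t^{l-r}|e_i^{(l)}|\lesssim t(\zeta^2+\bar s_i+s_i^*)\quad(l\le r).\tag{12}$$
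For $l<r$, this bound holds for $e_i^{(l)}$ on all of $[0,t]$. Summed with the weights $|w_i|$, its right side is $O(t\mathcal E)$.

For each $t$, fix a decomposition (2) of $(w,P)$. Both estimates below come from differentiating the identities
$$\pi^{a\top}z=\omega^{a\top}v\tag{13}$$
and only afterwards multiplying by $\lambda_a(t)$. No regularity of $u$ or $\lambda_a$ is needed.

**Proposition 5 (Coarse estimate).** *For every $r$, we have $\mathcal E\lesssim\zeta^2+Q+D$ and $W\lesssim\bar Z^2+Q+D$.*

*Proof:* For $l<r$ let $N_l=t^{l-r}\sum_i|w_i|(I^rs_i)^{(l)}$, so that $N_l\le N_{r-1}=N$. Differentiate (13) $l$ times and sum with the weights $\lambda_a$. By (1), (11), (12) and the absence of cancellation,
$$t^{l-r}\big|w^\top v^{(l)}-P^\top z^{(l)}\big|\lesssim\zeta\bar Z+\sum_{j<l}N_j+Q+t\mathcal E\qquad(l\le r).\tag{14}$$
Since $|w_i|\le w_i+2u_i^*$, it follows for $l<r$ that
$$N_l\le t^{l-r}w^\top(I^rs)^{(l)}+2D\lesssim\zeta\bar Z+\sum_{j<l}N_j+Q+D+t\mathcal E.$$
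Induct on $l$ and absorb the term $tN$ to get $N\lesssim\zeta\bar Z+Q+D+t\zeta^2$. This proves the first bound.

For $l=r$, the left side of (14) is $W+O(t\mathcal E)$. Hence $W\lesssim\zeta\bar Z+Q+D+t\zeta^2$, and Young's inequality gives the second bound. ∎

**Proposition 6 (Gain of one order).** *If a test operator of level $k$ exists and $W\lesssim t^{2k}$, then $W\lesssim t^{2k+2}$.*

*Proof:* The hypothesis gives $\zeta\lesssim t^k$. Let $m_i=\operatorname{ord}u_i^*$ and $\mathcal I=\{i:m_i\le k\}$. If $u_i^*\not\equiv0$, then $s_i^*\equiv0$ and $s_i\lesssim\zeta$. Hence
$$u_i^*s_i\lesssim t^{k+1}\zeta,\qquad tu_i^*\bar s_i\lesssim t^{2k+2}\qquad(i\notin\mathcal I).\tag{15}$$

*Step 1: normalization.* Discard the indices $a$ that contribute nothing to (2) for all small $t$. Absence of cancellation gives
$$\lambda_a|\omega_i^a|\lesssim1,\qquad\lambda_a\|\pi^a\|\lesssim t^k,\qquad\lambda_a|\omega_i^a|s_i^*\lesssim t^{2k},\qquad\lambda_a|\omega_i^a|\le u_i^*\ \text{ if }\omega_i^a<0.$$
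Each bound is either vacuous or says $\lambda_a\lesssim t^j$ for an integer $j$. For each $a$, take the largest such $j$ and move the factor $t^j$ from $\lambda_a$ into $(\omega^a,\pi^a)$. Then $\lambda_a\lesssim1$, the pair is still analytic, and
$$\operatorname{ord}\pi^a\ge k,\qquad\operatorname{ord}(\omega_i^as_i^*)\ge2k,\qquad\operatorname{ord}\omega_i^a\ge m_i\ \text{ if }\omega_i^a<0.\tag{16}$$

*Step 2: a pointwise inequality.* Apply $\mathcal L=t^kL\,t^{-k}$ to (13). For analytic $f$ of order $k-\kappa$ with $\kappa\ge0$, Leibniz' rule gives
$$\mathcal L(fy)=f\,t^\kappa L[t^{-\kappa}y]+O\Big(t|f|\max_{l<r}\ t^{l-r}\sup_{[0,t]}|y^{(l)}|\Big).$$
Terms of (13) whose analytic coefficient has order above $k$ contribute $O(t^{k+1}\zeta)$. Sum with the weights $\lambda_a$, and use (9), (11) and (12). The result is
$$-z^{(r)\top}Lz=\sum\lambda_a\omega_i^a\,(1-B_\kappa)(s_i^*-s_i)+O(t^{k+1}\zeta+t\mathcal E),\tag{17}$$
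where the sum runs over the pairs $(a,i)$ with $\kappa:=k-\operatorname{ord}\omega_i^a\ge0$. The left side is at most $-Z^2+Z\,B_0Z$. The nonzero terms on the right are of two kinds.

- If $\lambda_a\omega_i^a>0$, then $u_i(t)>0$ and so $s_i(t)=0$. Moreover $B_\kappa s_i\ge0$, and $\operatorname{ord}s_i^*\ge k+\kappa$ by (16). By (10), the term is at least $c\lambda_a\omega_i^as_i^*$ for a fixed $c>0$.
- If $\lambda_a\omega_i^a<0$, then $i\in\mathcal I$ and $s_i^*\equiv0$. The term equals $\lambda_a|\omega_i^a|(s_i-B_\kappa s_i)$. When $\operatorname{ord}\omega_i^a>m_i$, its $B_\kappa$ part is $O(tu_i^*\bar s_i)$. The other such terms have $\kappa=k-m_i$ and total weight at most $u_i^*$.

Over all pairs $(a,i)$, the quantities $\lambda_a\omega_i^as_i^*$ with $\omega_i^a>0$ sum to $Q$. The quantities $\lambda_a|\omega_i^a|s_i$ with $\omega_i^a<0$ sum to $u^{*\top}s$. By (11), the pairs omitted from (17) contribute $O(t^{k+1}\zeta)$ to these two sums. Now use Proposition 5 and (15), and absorb $tQ$ by decreasing $c$. We obtain
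$$Z^2+cQ+\sum_{i\in\mathcal I}u_i^*s_i\le Z\,B_0Z+\sum_{i\in\mathcal I}u_i^*\big(B_{k-m_i}s_i+Kt\bar s_i\big)+K(t^{k+1}\zeta+t^{2k+2}).\tag{18}$$

*Step 3: integration.* Let $2k<\beta<2k+1$ and $0\le m\le k$. On any interval $(0,T)$, Minkowski's inequality bounds the norms of $B_0$ on $L^2(t^{-\beta}dt)$ and of $B_{k-m}$ on $L^1(t^{m-\beta}dt)$ by
$$\int_0^1b_0\,\tau^{(\beta-1)/2}d\tau\qquad\text{and}\qquad\int_0^1b_{k-m}\,\tau^{\beta-m-1}d\tau.$$
By (10), we can fix $\beta$ so close to $2k+1$ that all these numbers are below $1$. The mean $f\mapsto\bar f$ is bounded on the same spaces.

The integral
$$J(T)=\int_0^Tt^{-\beta}\Big(Z^2+\sum_{i\in\mathcal I}u_i^*s_i\Big)dt$$
is finite by hypothesis. Drop $Q$ from (18) and integrate, noting that $u_i^*$ is a constant multiple of $t^{m_i}(1+O(t))$. For small $T$ and some $\gamma<1$,
$$J\le\gamma J+K\sqrt{T^{2k+3-\beta}J}+KT^{2k+3-\beta}.$$
Thus $J(t)\lesssim t^{2k+3-\beta}$, and
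$$\bar Z^2+\sum_{i\in\mathcal I}u_i^*\bar s_i\lesssim t^{\beta-1}J(t)\lesssim t^{2k+2}.$$
Since the kernels are bounded, the right side of (18) is now $O(t^{k+1}Z+t^{2k+2})$. Young's inequality and (15) finish the proof. ∎

**Theorem 2 (Well-posedness).** *Let Assumptions 1 and 2 hold, and let $r\le4$. Then:*

*i) Exactly one maximal solution of (3) passes through each point of $\mathcal D$.*

*ii) Every compact interval in its domain splits into finitely many closed intervals on which the solution is analytic, with a constant active set in the interior of each.*

*iii) Solutions depend continuously on the initial point, and the flow maps are homeomorphisms onto their images.*

*Proof:* The gap $W$ is bounded. By Propositions 4 and 6, $W\lesssim t^{2k}$ for every $k$. By (11), $s-s^*$ then vanishes to infinite order at $0$. If $s_i^*\not\equiv0$, this forces $s_i>0$, and hence $u_i=0$, for small $t>0$. So $Q=0$.

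The function $E=\int_0^tZ^2+tD$ also vanishes to infinite order. By (1) and Proposition 5,
$$\dot E\lesssim W+D\lesssim\bar Z^2+D\le E/t.$$
For some $K$, the function $t^{-K}E\ge0$ is therefore nonincreasing and tends to $0$ as $t\downarrow0$. Hence $E=0$, and $\theta=\theta^*$ for small $t\ge0$.

Applying this at each time, in both directions, proves i). It also shows that the solution and its slacks are analytic on a closed interval on each side of every time, so ii) follows by compactness. For a continuous vector field, uniqueness implies continuous dependence [7, Chapter V]. This gives iii). ∎

## IV. Loss of Uniqueness from Relative Degree Five

We construct solutions that oscillate periodically in $\tau=\ln t$. Fix $r\ge5$ and a large integer $k$, and let
$$A(\lambda)=\prod_{j=1}^r(\lambda+k+1+j),\qquad B(\lambda)=A(\lambda+k).$$
These polynomials act as differential operators in $\tau$. For bounded continuous $p$,
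$$z=I^r[t^{k+1}p(\ln t)]\quad\Longrightarrow\quad(t^kz)^{(r)}=t^{2k+1}(\mathcal Tp)(\ln t),\qquad\mathcal T=BA^{-1}.\tag{19}$$
Here $\mathcal Tp=p+\chi*p$, where $\chi$ is a combination of decaying exponentials on $[0,\infty)$.

### A. A Waveform Whose Minimum Becomes a Maximum

**Proposition 7 (Waveform).** *For large $k$ there is a smooth function $a$, of some period $\ell$, with two properties.*

*i) Modulo $\ell$, the point $0$ is the only minimizer of $a$ and the only maximizer of $\mathcal Ta$, and both extrema are nondegenerate.*

*ii) $\int_0^\infty\sigma\chi(\sigma)a''(-\sigma)\,d\sigma\ne0$.*

*Proof:* Let $S$ be the step response of $A/B$. It has $S(0^+)=1$ and $S(\infty)>0$. If $S$ were nonnegative, its Laplace transform $\hat S=A/(\lambda B)$ would be log-convex for $\lambda>0$. However,
$$\lim_{k\to\infty}k^2(\ln\hat S)''(3k)=\frac19-\frac r{16}+\frac r{25}=\frac{400-81r}{3600}<0.$$
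So $S$ takes a negative value for large $k$. Fix such a $k\ge r$.

Let $b$ be smooth and periodic. In each period it rises quickly from $0$ to $1$, equals $1$ exactly on a long plateau, and descends slowly to $0$. Set $f=B^{-1}b$ and
$$a=Af=S(\infty)\,b+(S-S(\infty))*b',$$
so that $\mathcal Ta=b$. On the plateau, $a$ is as close as we wish to a translate of $S$. Elsewhere its negative part is as small as we wish. Hence $a$ attains its minimum only in the interior of the plateau. Translate one minimizer to $0$.

We now perturb $f$ twice, using a cutoff equal to $1$ near the plateau and extending periodically.

- First add a small multiple of the function $f_1\in\ker B$ with $Af_1=e^{-(2k+2)\tau}(1-e^{-\tau})^2$. It exists because the right side lies in $\ker B$, and $A,B$ have no common root. This makes the minimum of $a$ unique and nondegenerate, and leaves $b$ unchanged near the plateau.
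- Then add a much smaller multiple of the solution $f_2=O(\tau^{r+2})$ of $Bf_2=-\tau^2$. Since $Af_2=O(\tau^2)$, property i) follows.

Property i) persists under $C^2$-small changes of $a$ that preserve $a'(0)=(\chi*a)'(0)=0$. On $e^{\lambda\tau}$, these two functionals and the one in ii) take the values $\lambda$, $\lambda\hat\chi$ and $-\lambda^2\hat\chi'$. Only the last of these rational functions has double poles. It is therefore not a combination of the other two on the infinite set $(2\pi\mathrm i/\ell)\mathbb Z$, so a further small change achieves ii). ∎

### B. A Rotating Solution of a Matrix Game

Let $\varphi_i=i\ell/N$ for $i\in\mathbb Z/N\mathbb Z$, and let $\Pi_{ji}=a(\varphi_i-\varphi_j)$. Let $\Delta\subset\mathbb R^N$ be the probability simplex. For $e\in\mathbb R^N$, define $\Gamma(e)$ as the least-norm minimizer over $\Delta$ of $\max_j(\Pi p+e)_j$.

We need a uniform version of the exact regularization of linear programs [12]. Let $p=\Gamma(e)$, let $\eta$ be the optimal value, and let $\mathcal N$ be the normal cone at $(p,\eta)$ to
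$$\{(p',\eta'):p'\in\Delta,\ \Pi p'+e\le\eta'\mathbf 1\}.\tag{20}$$
Optimality gives $-(0,1)\in\mathcal N$. The least-norm property gives $-(p,\lambda)\in\mathcal N$ for some real $\lambda$. The generators of $\mathcal N$ come from a fixed finite set, so by Carathéodory's theorem $\lambda$ can be bounded independently of $e$. Hence there is $\varepsilon_0>0$, independent of $e$, with
$$-(\varepsilon p,1)\in\mathcal N\qquad(0\le\varepsilon\le\varepsilon_0).\tag{21}$$
In particular, $\Gamma(e)$ minimizes the strictly convex function $\max_j(\Pi p+e)_j+\varepsilon_0\|p\|^2/2$ over $\Delta$. So $\Gamma$ is continuous.

**Proposition 8 (Rotating solution).** *For large $N$, the equation $p=\Gamma(\Pi(\chi*p))$ has a continuous, nonconstant, periodic solution.*

*Proof:* Call $p\in\Delta$ *$\delta$-concentrated at $\varphi$* if $\sum_ip_i\operatorname{dist}(\varphi_i,\varphi)\le\delta$, with distances taken modulo $\ell$.

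The function $\chi*a=\mathcal Ta-a$ has a unique, nondegenerate maximum at $0$. Let $\mathcal U$ be a small $C^2$ ball of $\ell$-periodic functions around it. Each $E\in\mathcal U$ has a unique maximizer $\rho(E)$, which is near $0$ and Lipschitz in $E$.

*Step 1: the game locates the maximum.* Let $e_j=E(\varphi-\varphi_j)$ with $E\in\mathcal U$, and put $\rho=\rho(E)$. The function $a(\cdot-\rho)+E$ is $C^2$-close to $\mathcal Ta$ and critical at $\rho$, so it is maximal there. A point mass at the grid point nearest $\varphi-\rho$ thus shows that the optimal value is at most $a(0)+E(\rho)+O(1/N)$. Evaluating the row of that same grid point at $p=\Gamma(e)$ gives
$$\sum_ip_i\big(a(\varphi_i-\varphi+\rho)-a(0)\big)=O(1/N).$$
By nondegeneracy, $\Gamma(e)$ is $O(N^{-1/2})$-concentrated at $\varphi-\rho(E)$, uniformly in $E$ and $\varphi$.

*Step 2: the unknowns.* We seek $p(\tau)=P(\nu\tau)$ with $\nu$ near $1$. Let $\mathcal K$ consist of the continuous $P:\mathbb R\to\Delta$ such that $P_{i+1}(\varphi+\ell/N)=P_i(\varphi)$ and $P(\varphi)$ is $\delta$-concentrated at $\varphi$. This set is closed and convex, and it is nonempty for large $N$. Define
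$$E^\varphi(\tau)=\int_0^\infty\chi(\sigma)\sum_iP_i(\varphi-\nu\sigma)\,a(\varphi_i-\varphi+\tau)\,d\sigma,\qquad e_j(\varphi)=E^\varphi(\varphi-\varphi_j).$$
The equation to be solved is $P(\varphi)=\Gamma(e(\varphi))$.

The map $\varphi\mapsto E^\varphi\in C^2$ has period $\ell/N$. It is Lipschitz uniformly in $P$ and $N$, because a change of variables moves the derivative onto $\chi$ and $a$. Hence $E^\varphi=E^0+O(1/N)$. Also, $E^\varphi$ is within $O(\delta)$ in $C^2$ of
$$E_\nu(\tau)=\int_0^\infty\chi(\sigma)a(\tau-\nu\sigma)\,d\sigma.$$

By Proposition 7 ii), $E_\nu'(0)$ changes sign at $\nu=1$. So $\rho(E_\nu)$ has opposite signs at the ends of a small interval $[\nu_-,\nu_+]$ around $1$. Fix $\delta<\ell/4$ so small that $E^\varphi\in\mathcal U$ always, and that $\rho_0:=\rho(E^0)$ has those same signs at $\nu_\pm$.

*Step 3: a fixed point.* Map $(P,\nu)$ to
$$\tilde P(\varphi)=\Gamma(e(\varphi+\rho_0)),\qquad\tilde\nu=\operatorname{proj}_{[\nu_-,\nu_+]}(\nu\pm\rho_0),$$
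with the sign chosen so that the increment points inward at both ends. By Step 1, $\tilde P(\varphi)$ is $O(N^{-1/2})$-concentrated at $\varphi$. Since $\Gamma$ commutes with cyclic shifts, $\tilde P\in\mathcal K$ for large $N$.

The map is continuous and its image is equicontinuous, so Schauder's theorem gives a fixed point. At this point $\nu$ is interior and $\rho_0=0$, so $P$ solves the equation. It is nonconstant because $\delta<\ell/4$. ∎

### C. The Filter

**Theorem 3 (Nonuniqueness).** *For every $r\ge5$ there is a system (3)–(4) with polynomial data that satisfies Assumption 1 everywhere and has a continuum of solutions from $(t,x)=(0,0)$.*

*Proof:* Let $\theta=(z,y_1,y_2)\in\mathbb R^{N+2}$, $H=\mathrm{Id}$, $F=(0,-1,-1)$ and $\alpha_i=0$. There are no equalities. The inequality constraints are given by four groups of functions:
$$t^k(\Pi z)_j-y_1,\qquad-z_i-y_2,\qquad\pm\big(\mathbf 1^\top z-I^r[t^{k+1}]\big)-y_2,\qquad-y_2.$$
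Taking the last two components of $\xi$ large shows that Assumption 1 holds.

Let $p$ come from Proposition 8, and let $\eta=\max_j(\Pi\mathcal Tp)_j$. We claim that
$$z=I^r[t^{k+1}p(\ln t)],\qquad y_1=I^r[t^{2k+1}\eta(\ln t)],\qquad y_2=0$$
solves (3) for small $t$.

First restrict the QP to $\xi=(t^{k+1}p',t^{2k+1}\eta',0)$. By (19), its feasible set is (20) with $e=\Pi(\chi*p)$. The gradient of its cost at $(p,\eta)$ is a positive multiple of $(\varepsilon p,1)$, where $\varepsilon=t/(1+t^{2k+1}\eta)$. By (21), the point $(p,\eta)$ is optimal for small $t>0$.

In this restricted QP, the multipliers of the first group sum to $1+t^{2k+1}\eta$. The second and third groups therefore balance a vector of size $O(t^k)$, and their multipliers can be chosen $O(t^k)$. Giving the last constraint the multiplier $1-O(t^k)>0$ yields the KKT conditions of the full QP. This proves the claim for $t>0$, and it extends to $t=0$ by continuity.

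The translates of $p$ give a continuum of such solutions, all with zero initial state. ∎

*Comments on the form of the example:* Multiplying each constraint function by $e^{-t}$ turns $g^{(r)}\le0$ into the standard high-order CBF condition $(d/dt+1)^rg\le0$. The feedback is unchanged.

*Comments on underactuation:* Theorem 2 does not extend to underactuated plants, even for $r=1$. Let $z,y$ be actuated and let $\dot v=z$. Minimize $\dot z^2+(\dot y+1)^2$ subject to $-y$ and $tz-4v-y$ being nonincreasing. The QP is strictly feasible, yet $y=0$, $z=-\delta t^3$ is a local solution from the origin for every $\delta\ge0$.

## V. Extremum Seeking

### A. Design

Consider minimizing $f(\theta)$ subject to $g(\theta)\le0$ and $h(\theta)=0$. Write $\mathcal G_\alpha$ for the safe gradient vector field. The GMC-ES algorithm of [19] uses $\theta=\hat\theta+S(t)$ and, for each $y\in\{f,g_i,h_j\}$,
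$$\dot{\hat\theta}=k\omega_{\rm f}\hat{\mathcal G}_\alpha,\qquad\dot G_y=-\omega_{\rm f}\big(G_y-(y(\theta)-\eta_y)M(t)\big),\qquad\dot\eta_y=-\omega_{\rm f}\big(\eta_y-y(\theta)\big).\tag{22}$$
Here $S_i=a\sin\omega_it$ and $M_i=(2/a)\sin\omega_it$, with fixed distinct $\omega_i>0$. The vector $\hat{\mathcal G}_\alpha$ solves the QP with $G_y$ and $\eta_y$ in place of $\nabla y$ and $y$.

We keep the remaining hypotheses of [19].

**Assumption 3.** The program has a unique solution $\theta^\star$, which is its only KKT point. Every $\theta$ lies in a compact set $\{g\le\bar g,\ |h|\le\bar h\}$ with $\bar g,\bar h\ge0$.

### B. Analysis

The sets in Assumption 3 are forward invariant. Theorem 2 therefore defines the safe gradient flow $\Phi(s,\theta_0)$ for all $s\ge0$.

**Theorem 4 (Tracking for all time).** *Let Assumptions 1–3 hold on all of $\mathbb R^n$. For any $\Delta,\nu>0$ there is $\varepsilon>0$ with the following property. Suppose $0<a,\omega_{\rm f}\le\varepsilon$ and $0<k\le\varepsilon a$. Suppose also that, at time $t_0$ and for each $y$,*
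$$\|\hat\theta-\theta^\star\|\le\Delta,\qquad\|G_y-\nabla y(\hat\theta)\|\le\varepsilon,\qquad|\eta_y-y(\hat\theta)|\le\varepsilon a.$$
*Then every maximal solution of (22) exists for all $t\ge t_0$, its QP remains feasible, and*
$$\big\|\theta(t)-\Phi\big(k\omega_{\rm f}(t-t_0),\hat\theta(t_0)\big)\big\|\le\nu\qquad(t\ge t_0).$$

*Proof:* Suppose not. Take counterexamples with $\varepsilon\to0$ and $\hat\theta(t_0)\to\theta_0$. Let $\mathcal S$ be a closed ball whose interior contains $\theta^\star$ and the closure of the forward orbit of $\theta_0$.

*The estimators.* Work on an interval where $\hat\theta\in\mathcal S$ and $\|\hat{\mathcal G}_\alpha\|\le1+\max_{\mathcal S}\|\mathcal G_\alpha\|$. Consider the filter with pole $-\omega_{\rm f}$, driven by a smooth function of $\hat\theta$ times a zero-mean trigonometric polynomial. Integration by parts shows that its forced response is $O(\omega_{\rm f})$. Since $y(\theta)=y(\hat\theta)+S^\top\nabla y(\hat\theta)+O(a^2)$,
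$$\eta_y-y(\hat\theta)=O(\varepsilon a+\omega_{\rm f}a+a^2+k)=O(\varepsilon a).$$
Hence $(y(\theta)-\eta_y)M=MS^\top\nabla y(\hat\theta)+O(\varepsilon)$. As $MS^\top-\mathrm{Id}$ has zero mean, $G_y-\nabla y(\hat\theta)=O(\varepsilon)$.

By Proposition 1 and compactness, the QP is feasible and $\hat{\mathcal G}_\alpha-\mathcal G_\alpha(\hat\theta)\to0$ uniformly. The assumed speed bound is therefore never reached. In the time $s=k\omega_{\rm f}(t-t_0)$, we have $d\hat\theta/ds=\mathcal G_\alpha(\hat\theta)+o(1)$ while $\hat\theta\in\mathcal S$.

*Bounded times.* By the Arzelà–Ascoli theorem and the uniqueness in Theorem 2, $\hat\theta\to\Phi(\cdot,\theta_0)$ uniformly on bounded intervals of $s$.

*Large times.* Let $V=f+\mu\sum_i[g_i]_++\mu\sum_j|h_j|$, with $\mu$ exceeding all multipliers on $\mathcal S$ in magnitude. The calculation in [19, Section III-B] uses only the KKT conditions. It gives $dV/ds\le-\|\mathcal G_\alpha\|^2$ almost everywhere along exact solutions in $\mathcal S$. The only zero of $\mathcal G_\alpha$ is $\theta^\star$, so $\Phi(s,\theta_0)\to\theta^\star$.

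Under MFCQ, a strict local solution is a strict local minimizer of $V$ for large $\mu$ [6]. Take an arbitrarily small ball around $\theta^\star$, and a level $c$ strictly between $V(\theta^\star)$ and the minimum of $V$ on its boundary. At some fixed time $s$, all late members of the sequence are in this ball with $V<c$.

Suppose infinitely many of them later reach $V=c$. Shift the first such time to $0$. A subsequence converges, on some interval $[-s_0,0]$, to an exact solution with $V\le c$ and with $V=c$ at time $0$. This contradicts the strict decrease of $V$. So the trajectories remain in the ball, and the convergence is uniform on $[0,\infty)$.

The same argument applies to $\Phi(\cdot,\hat\theta(t_0))$. Since $\|\theta-\hat\theta\|\le a\sqrt n$, this contradicts the choice of the sequence. ∎

Along the flow, $g_i\le e^{-\alpha s}g_i(\theta_0)$ and $h_j=e^{-\alpha s}h_j(\theta_0)$. Theorem 4 thus yields practical convergence and practical constraint maintenance. Guarantees of this kind were stated without proof in [19, Theorem 4]. Our initialization is stricter: it includes the estimators for $f$, and it scales the error in $\eta_y$ with $a$.

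## VI. 2D Example

Take $\alpha=1$ and
$$f=\tfrac12\|\theta-(5,0)\|^2,\qquad g_1=\tfrac12(\|\theta\|^2-4),\qquad g_2=g_1+\varepsilon\psi,$$
where $\psi$ has a bounded Hessian and $\varepsilon>0$ is small. All three functions are strongly convex, and $g(0)<0$. By convexity, $\xi=-\theta$ is strictly feasible for the QP. Assumptions 1 and 3 therefore hold.

For both choices of $\psi$ below, $\psi$ and $\nabla\psi$ vanish at $(1,0)$. At that point $\mathcal G_\alpha=(3/2,0)$ and $u_1+u_2=5/2$.

*Analytic data without Lipschitz continuity:* Let $\psi=(\theta_1-1)\theta_2$, and let $\sigma\downarrow0$. At $(1-\sigma,0)$ the QP solution has $\xi_2=0$. At $(1-\sigma,\sigma^3)$, stationarity reads
$$\xi_2+(1+u_1+u_2)\sigma^3=\varepsilon\sigma u_2.$$
If $\mathcal G_\alpha$ were locally Lipschitz, then $\xi_2=O(\sigma^3)$. This would give $u_2\to0$ and $u_1\to5/2$, so the first constraint would be active. The second constraint would then force $\xi_2\ge\sigma^2(\xi_1-\sigma)$, a contradiction.

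Thus [19, Proposition 4] does not hold as stated. Theorems 2 and 4 nevertheless apply to this program.

*Smooth data without uniqueness:* In polar coordinates $(\rho,\vartheta)$, put $z=\sin\vartheta$ and $\psi=c(\rho)z$. Choose $c\in C^\infty$ supported in $[1,2]$ with
$$c=e^{-A},\qquad A=(\rho-1)^{-1}+\sin\big((\rho-1)^{-2}\big)$$
for $\rho$ slightly above $1$. Let $\rho(t)$ solve $\rho\dot\rho=(4-\rho^2)/2$ with $\rho(0)=1$, so that the first constraint is active. The second constraint and the stationarity conditions become
$$\dot z\le(\dot A-1)z,\qquad\dot z+\frac{5z\cos\vartheta}\rho+\frac{\varepsilon u_2c\cos^2\vartheta}{\rho^2}=0,$$
$$\dot\rho+\rho-5\cos\vartheta+(u_1+u_2)\rho+\varepsilon u_2c'z=0.$$

For small $t_1,\delta>0$, solve
$$\dot z=z\max\{\dot A-1,\,-5\cos\vartheta/\rho\}$$
backward from $z(t_1)=-\delta$. The second constraint holds. The resulting $u_2$ is nonnegative, and it is positive only when that constraint is active.

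Moreover, $d\ln|z|/dt\ge[\dot A]_+-5$. The positive variation of $A$ on $[t,t_1]$ is at least $\pi^{-1}(\rho-1)^{-2}-(\rho-1)^{-1}-O(1)$. Hence
$$|z|\le K\delta\exp\big(-\tfrac14(\rho-1)^{-2}\big)\quad\text{on }(0,t_1].$$
It follows that $z\to0$ as $t\downarrow0$ and that $u_2=O(\delta)$ uniformly. The radial equation then gives $u_1>0$. Each small $\delta$ thus produces a different solution of the safe gradient flow from the strictly feasible point $(1,0)$.

## VII. Conclusion

For fully actuated systems with analytic data, strict feasibility guarantees a well-posed multi-constraint filter exactly when the relative degree is at most four. Within that range no rank condition on the inequality constraints is needed, Zeno switching does not occur, and the safe gradient flow has a unique trajectory that extremum seeking tracks. The counterexamples show that higher relative degree, merely smooth data, and underactuation each require a further hypothesis.
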